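# The Rao Volume and the Cost of Detecting Image Structures: Tight Bounds for Monotone Networks and Fast Parallel Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**—The volume of a parameter space under the Rao metric counts the structures tested by an exhaustive search. It is shown, without any complexity hypothesis, that this volume also bounds from below the size of monotone networks of any depth and of parallel algorithms with unrestricted arithmetic and few rounds. The structures form a compact, regular analytic family. The outliers are uniformly distributed, with a density known to within a factor of two. Suppose that the expected number of outliers within the noise distance of a structure is at least of order one, and that the number of inliers is slightly larger but still polylogarithmic in the resolution. Then the least size of a reliable network or constant-round algorithm is the Rao volume, up to polylogarithmic factors. In denser clutter, if the constraints are affine in the parameters and the inliers again slightly outnumber the nearby outliers, the cost is governed by the determinant of the Fisher information of the least informative visible part of the structure. Exact exponents are calculated for lines, circles, ellipses, polynomial curves, and collineations.

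**Index Terms**—Analysis of algorithms, circuit complexity, Fisher information, Hough transform, lower bounds, RANSAC, Rao metric.

## 1 Introduction

The cost of detecting a structure among outliers rises steeply with the number of parameters. If the noise level is $\sigma=1/n$ and there are $m$ parameters, then the Hough transform has of order $n^m$ buckets. Maybank [22] identified this number with the volume $V$ of the parameter space under the Rao metric, and proposed $V$ as a measure of the difficulty of detection. His argument describes the cost of a search. It leaves open the possibility that an algorithm could avoid the search by sharing work between structures, by hashing, or by building a hierarchy of features.

This paper settles the question for two classes of detectors. A *monotone network* combines weighted sums of votes using arbitrary nondecreasing operations, to any depth. A *parallel machine* has a shared random access memory and unrestricted arithmetic, but only a few rounds of communication. The outliers, or clutter, are uniformly distributed, and false detections must remain rare if their density is doubled. Let $r$ be the number of inliers, and let $\lambda\ge1$ be, up to a constant factor, the expected number of outliers within distance $\sigma$ of a structure. The results, for compact regular analytic families of structures, are as follows.

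1. If $r$ is polylogarithmic in $n$, then a network or a constant-round machine of size $V/(\ln n)^C$ is asymptotically no better than a guess. If $r\ge\lambda\ln^2n$, then a detector of size $O(V\ln n)$ has an error probability tending to zero.
2. Suppose that the constraints are affine in the parameters, that $\lambda\ln^2n\le r\le\lambda n^{o(1)}$, and that machines have $o(\ln n/\ln\ln n)$ rounds of polylogarithmic length. Then $V$ is replaced by a volume calculated from the Fisher information of a *window*, which is a part of the structure containing a fraction $1/\lambda$ of the inliers. The window with the least information determines the cost.
3. Under the conditions in 2, with $\lambda=n^\beta$, the necessary and sufficient size is $n^{\chi+o(1)}$, where $\chi$ is given in Table 1.

TABLE 1. Exponents for the Size of a Detector

| Structure | Range of $\beta$ | $\chi$ |
|---|---|---|
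| Line | $[0,1]$ | $2-\beta$ |
| Circle | $[0,1]$ | $\max\{3-3\beta,\ 2-\beta\}$ |
| Ellipse | $[0,1]$ | $\sum_{j=0}^{4}(1-j\beta)_+$ |
| Polynomial graph of degree $m-1$ | $[0,1]$ | $\sum_{j=0}^{m-1}(1-j\beta)_+$ |
| Collineation of the plane | $[0,2]$ | $\max\{8-4\beta,\ 6-2\beta\}$ |

For example, an ellipse with $\ln^2n$ inliers among $n$ outliers can be detected reliably, but a neural network with nonnegative weights and nondecreasing activations needs $n^{5-o(1)}$ connections to do so, whatever its architecture.

A sum of votes over any region is charged one unit, so the lower bounds apply in particular to detectors which read individual pixels. For circles and ellipses, the bound in 1 is attained up to polylogarithmic factors by a machine which reads only pixels. No lower bound is claimed for unrestricted sequential algorithms or for real-valued networks with weights of both signs.

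Earlier work is reviewed in Section 2, and the theorems are stated in Section 3. A general bound for the probability of error is obtained in Section 4. It is combined with the geometry of the parameter space in Sections 5 and 6. Table 1 is derived in Section 7, and open problems are listed in Section 8.

## 2 Structure Detection and Lower Bounds

The standard detectors are the Hough transform [13], RANSAC [15], and the randomized Hough transform [31]. Work is shared between structures in the fast Radon transform [8] and in the voting scheme of Aiger et al. [1]. Small parts of a structure are exploited in NAPSAC [23] and in the multiscale detector of Arias-Castro, Donoho, and Huo [4].

Chin, Cai, and Neumann [10] prove worst-case hardness results for consensus maximization as the dimension grows. Erickson and Seidel [14] bound the number of sidedness queries needed to detect exact degeneracies in the worst case. Khanipov [19] bounds the number of additions needed to compute a complete discrete Radon transform. None of these results determines the cost of making one decision about noisy data in random clutter.

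The closest results are in circuit complexity. Andreev [3] and Alon and Boppana [2] give monotone lower bounds for deciding whether a subset of a finite plane contains the entire graph of a polynomial. Potukuchi [25] gives bounded-depth lower bounds for the same problem when the degree is large. Over a finite field, any $m$ points of the graph are equally informative. In an image, the information in a sample depends on its position, and this dependence produces the exponents in Table 1.

The methods of Section 4 have the following sources. The argument for networks is Razborov's method of approximations [27], in the form given by Rossman [30] for random inputs. Cavalar et al. [9] state a general criterion for Boolean gates. Monotone real gates were treated by Pudlák [26]. The argument for machines adapts Rossman's sensitivity method [29], which is developed further in [21] and [5]. Random restrictions were applied to parallel machines by Beame and Håstad [6]. Here these methods are extended to continuous measurements, arbitrary sums of votes, and indirect addressing, with no loss in the exponent. The main new result is the identification of the cost with the Fisher information, by matching upper and lower bounds.

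## 3 Probabilistic Model and Detectors

All sets and functions are Borel, and limits are taken as $n=1/\sigma\to\infty$. The letters $c,C$ denote positive constants independent of $n$, which may change from line to line. The symbol $\asymp$ means equality up to such constants, and $\preceq$ is the order on symmetric matrices.

### 3.1 Structures and the Rao Metric

The measurement space $D$ is the closed unit ball in $\mathbb R^d$, with uniform probability measure $\mu$. The parameter space $T$ is a closed cube in $\mathbb R^m$, with uniform probability measure $\pi$. Let $f$ be a real analytic map from a neighborhood of $D\times T$ to $\mathbb R^\nu$, where $1\le\nu<d$. The structures are the sets $M(\theta)=\{x\in D: f(x,\theta)=0\}$. The family is assumed to be *regular*, in that the following hold for every $\theta\in T$.

- **(A1)** $M(\theta)$ is nonempty, and $0$ is a regular value of $f(\cdot,\theta)$ on $D$ and of its restriction to the boundary of $D$.
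- **(A2)** $\partial_\theta f(x,\theta)\ne0$ for $x\in M(\theta)$.
- **(A3)** If $u\ne0$, then $\partial_\theta f(x,\theta)u$ does not vanish identically on any nonempty open subset of $M(\theta)$.

These conditions hold on suitable coordinate patches for the structures in Table 1 and for fundamental matrices.

Let $h_\theta$ be the normalized volume measure on $M(\theta)$. By (A1) and Ehresmann's fibration theorem, there is $t_0>0$ such that $\{x\in D:|f(x,\theta)|<t_0\}$ is the product of $M(\theta)$ and a ball. The coordinates $(\tilde x,y)$, with $\tilde x\in M(\theta)$ and $y=f(x,\theta)$, depend smoothly on $\theta$ and satisfy

$$|x-\tilde x|\le C|y|,\qquad d\mu\asymp dh_\theta(\tilde x)\,dy. \tag{1}$$

The density of an inlier with respect to $\mu$ is assumed to satisfy

$$c\,n^\nu e^{-Cn^2|f(x,\theta)|^2}\le p(x|\theta)\le C\,n^\nu e^{-cn^2|f(x,\theta)|^2}. \tag{2}$$

An example is the density proportional to $\exp(-\mathrm{dist}(x,M(\theta))^2/2\sigma^2)$. Define

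$$J(x,\theta)=n^2(\partial_\theta f)^\top\partial_\theta f,\qquad K(\theta)=\int_{M(\theta)}J\,dh_\theta,\qquad V=\int_T\det K(\theta)^{1/2}\,d\theta .$$

The quadratic form $K$ is within constant factors of the low noise approximation to the Fisher information in [22], and $V$ is the Rao volume. It follows from (A3) that $V\asymp n^m$.

### 3.2 Measurements

The clutter $G$ is a Poisson process with intensity $N\mu$, where $N=\lambda n^\nu$ and $\lambda\ge1$. Independently, $\theta$ is sampled from $\pi$, and a set $H$ of $r\ge1$ independent inliers is sampled from $p(x|\theta)$. The numbers $N$, $r$, and the sizes of the detectors are assumed to be $n^{O(1)}$.

The *error* of a detector is

$$\mathrm{err}=\mathrm{Prob}(\text{no detection on }G\cup H)+e_f,$$

where $e_f$ is the larger of the probabilities of a detection on pure clutter with intensities $N\mu$ and $2N\mu$. A detector which ignores the data has $\mathrm{err}=1$.

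The second intensity is used only in the lower bound for networks. Some variation in the number of measurements is essential there, because monotone real gates can compute any function of inputs with a fixed number of points at small cost [28].

### 3.3 Detectors

**Monotone networks.** An *accumulator* is a function $X\mapsto a_0+\sum_{x\in X}\phi(x)$ of the set $X$ of measurements, where $\phi:D\to[0,\infty)$ is arbitrary. A *gate* is any function $\mathbb R^2\to\mathbb R$ which is nondecreasing in both arguments. A network is a list of accumulators followed by a list of gates, each applied to two earlier entries. The last gate takes values in $\{0,1\}$. The size is the number of accumulators and gates.

This class includes Hough transforms with any nonnegative kernels, dynamic programs built from sums, maxima, and minima, and neural networks with nonnegative weights and nondecreasing activations.

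**Parallel machines.** A machine of size $Q$ has $Q$ processors and runs for $\tau$ rounds. Its shared memory has $2^b$ cells of $b\ge\log_2n$ bits, initially zero. The input is reached through $2^b$ *probes*. Each probe has a fixed, arbitrary region of $D$. It reports that the region contains no measurement, or else returns a $b$-bit function of the lexicographically first measurement in the region.

In each round, each processor makes $b$ successive reads of cells or probes, and then $b$ writes. Every address, and every word written, is an arbitrary function of the identity of the processor and its *history*, which is the list of words it has read. The writes of a round take place in a fixed order after all its reads. The decision is read from cell $0$ at the end. The length of a round is measured by $b$.

This class includes priority CRCW PRAMs with word length $b$. It also includes unbounded fan-in Boolean circuits with negations, at a cost of one processor for each wire.

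Detectors of either kind may be randomized. Define the *overhead* $\Gamma$ by

$$\Gamma=\ln n\ \text{ for a network},\qquad \Gamma=(\tau b)^\tau\ \text{ for a machine}.$$

If $b$ is polylogarithmic, then $\Gamma$ is polylogarithmic for constant $\tau$, and $\Gamma=n^{o(1)}$ for $\tau=o(\ln n/\ln\ln n)$.

A *bucket detector* has a list of regions of $D$, each divided into $O(\ln n)$ parts. It reports a detection if all the parts of some region are occupied. Its size is the number of parts. With a constant factor change in size, it is a monotone network. It is also a one-round machine with $b=O(\ln n)$.

### 3.4 Statement of the Results

**Theorem 1.** *For each regular family there is a constant $C_0$ such that the following hold for $\lambda\ge1$.*

*(a) Every network or machine of size at most $V/(r\Gamma)^{C_0}$ has $\mathrm{err}\ge1-o(1)$.*

*(b) If $r\ge\lambda\ln^2n$, then there is a bucket detector of size $O(V\ln n)$ with $\mathrm{err}=o(1)$.*

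The two bounds have the same exponent when $r\Gamma=n^{o(1)}$. To treat larger $r$, define for each window $W\subseteq M(\theta)$ the matrix $K_W$, and then the volume $v$, by

$$K_W(\theta)=\frac1{h_\theta(W)}\int_WJ\,dh_\theta,\qquad v(\theta,\alpha)=\inf_{h_\theta(W)\ge\alpha}\det\big(I+K_W(\theta)\big)^{1/2}. \tag{3}$$

Thus $K_W$ is the information in a measurement arising from $W$. The identity matrix accounts for directions in which the window cannot resolve the width of $T$. Note that $v(\theta,1)\asymp V$.

**Theorem 2.** *Let the family be regular, with $f$ affine in $\theta$. Let $\lambda\ge1$, $\lambda\ln^2n\le r\le\lambda n^{o(1)}$, and $1\le Q\le n^{O(1)}$. Fix $\varepsilon>0$.*

*(a) Every network or machine with size at most $Q$ and $\Gamma=n^{o(1)}$ has*

$$\mathrm{err}\ge\pi\{\theta: v(\theta,n^{-\varepsilon}/\lambda)\ge n^\varepsilon Q\}-o(1).$$

*(b) There is a bucket detector of size $O_\varepsilon(Q\ln n)$ with*

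$$\mathrm{err}\le\pi\{\theta: v(\theta,1/\lambda)>Q\}+\varepsilon+o(1).$$

## 4 Lower Bound for the Probability of Error

### 4.1 Concealed Inliers

Let $w$ be the measure $N^j\mu^{\otimes j}/j!$ on sets of $j$ points. If $\mathcal F$ is a family of finite sets, then $w(\mathcal F)$ is the expected number of its members contained in $G$. The Mecke formula [20, Theorem 4.4] states that, for $\Psi\ge0$,

$$E\sum_{S\subseteq G,\,|S|=j}\Psi(S,G)=\int E\,\Psi(S,G\cup S)\,dw(S). \tag{4}$$

Fix an integer $k\ge1$. An event $\Omega$ determined by $(\theta,H)$ is *$(k,\eta_0,\eta)$-concealed* if, for $1\le j\le2k$ and every function $\Psi\ge0$ of sets of $j$ points,

$$E\Big[1_\Omega\sum_{S\subseteq H,\,|S|=j}\Psi(S)\Big]\le\eta_0\int\Psi\,dw, \tag{5}$$

and if (5) also holds with $\eta$ in place of $\eta_0$ when $j>k$. Informally, each small set of inliers is outnumbered by similar sets of outliers.

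**Proposition 1.** *If $\Omega$ is $(k,\eta_0,\eta)$-concealed, then for large $n$ every network or machine of size $Q$ satisfies*

$$\mathrm{err}\ge\mathrm{Prob}(\Omega)-\Gamma^C(\eta_0+Q\eta)-2/n,$$

*where $C$ depends only on $k$.*

The proof bounds the sum of the probability of a missed detection and the probability of a false detection at one specified intensity. By averaging, it is enough to treat deterministic detectors.

### 4.2 Proof for Monotone Networks

A real function $A$ of finite sets has *width* $k$ if it is nondecreasing under inclusion and every $X$ has a subset $Y$ with $|Y|\le k$ and $A(Y)=A(X)$. Put $\delta=1/(Qn)$ and $\delta_j=\delta(2N)^{-j}$. Choose $\ell=O(\ln n)$ such that $e^{-\ell}\le\delta_{2k}/2$ and $e^{k+1-\ell/2}\le\delta$. A *replacement* for a function $B$ is a function $A$ of width $k$ such that

$$\mathrm{Prob}(A(G)>B(G))\le2\delta,\qquad \mathrm{Prob}(\Omega,\ A(H)<B(H))\le\Gamma^C\eta. \tag{6}$$

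**Lemma 1.** *Every accumulator has a replacement.*

*Proof.* Let $B(X)=a_0+\sum_X\phi$. If $N\mu\{\phi>0\}\le\ell$, put $t=0$ and $\psi=1_{\{\phi>0\}}$. Otherwise, choose $t>0$ by continuity such that $\psi=\min\{1,\phi/t\}$ satisfies $N\int\psi\,d\mu=\ell$. In both cases $\phi=t\psi+(\phi-t)_+$. Let $A(X)$ be $a_0+(k+1)t$ plus the sum of the $k$ largest values of $(\phi-t)_+$ on $X$. Then $A$ has width $k$.

The inequality $A(G)>B(G)$ requires $t>0$ and $\sum_G\psi<k+1$. Its probability is at most

$$e^{k+1}Ee^{-\sum_G\psi}=\exp\Big(k+1-N\int(1-e^{-\psi})\,d\mu\Big)\le e^{k+1-\ell/2}\le\delta.$$

If $\sum_H\psi<k+1$, then at most $k$ inliers have $\phi>t$, and so $A(H)\ge B(H)$. If $\sum_H\psi\ge k+1$, let $\xi$ be a sum of independent Bernoulli variables with means $\psi(x)$, $x\in H$. Then

$$\sum_{S\subseteq H,\,|S|=k+1}\ \prod_{x\in S}\psi(x)=E_\xi\binom{\xi}{k+1}\ge E_\xi(\xi-k)\ge1 .$$

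By (5), this happens together with $\Omega$ with probability at most $\eta\ell^{k+1}$. ∎

**Lemma 2.** *Every function $B$ of width $2k$ has a replacement $A$. If $B$ takes values in $\{0,1\}$, then $A$ can be chosen such that, in addition, $\mathrm{Prob}(\Omega,\ A(H)>A(G))\le\Gamma^C\eta_0$.*

*Proof.* For $|Z|\le2k$, define the quantile

$$a(Z)=\inf\{u:\mathrm{Prob}(B(Z\cup G)\le u)\ge\delta_{|Z|}\}.$$

Then $a(Z)\ge B(Z)$, and

$$\mathrm{Prob}(B(Z\cup G)<a(Z))\le\delta_{|Z|}\le\mathrm{Prob}(B(Z\cup G)\le a(Z)). \tag{7}$$

Put $A(X)=\max\{a(Y):Y\subseteq X,\ |Y|\le k\}$. By (4) and (7),

$$\mathrm{Prob}(A(G)>B(G))\le\sum_{j\le k}N^j\delta_j\le2\delta.$$

For $1\le j\le2k$, let $\mathcal F_j$ consist of the sets $Y$ of $j$ points such that $a(Y)>a(Z)$ for every proper subset $Z$ of $Y$. Fix any $Z$ with $|Z|=i<j$. By (4) and (7), the probability that some $P\subseteq G$ with $|P|=j-i$ satisfies $B(Z\cup G)<a(Z\cup P)$ is at most $N^{j-i}\delta_j\le\delta_i/2$. Hence, with probability at least $\delta_i/2\ge e^{-\ell}$, all $P\subseteq G$ of this size satisfy

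$$a(Z\cup P)\le B(Z\cup G)\le a(Z),$$

and then no set $Z\cup P$ is in $\mathcal F_j$. Lemma A in Appendix A yields $w(\mathcal F_j)\le(4^k\ell)^j$.

Suppose that $A(H)<B(H)$. Among the subsets of $H$ with at most $2k$ points, take a maximizer $Y$ of $a$ which is minimal under inclusion. Since $B$ has width $2k$, $a(Y)\ge B(H)>A(H)$. Thus $|Y|>k$ and $Y\in\mathcal F_{|Y|}$. The second inequality in (6) follows from (5).

If $B$ takes values in $\{0,1\}$, then so does $a$. In this case $A(H)>A(G)$ implies $a(\emptyset)=0$, and a minimal $Y\subseteq H$ with $a(Y)=1$ belongs to one of $\mathcal F_1,\dots,\mathcal F_k$. The last assertion follows from (5). ∎

Let $G_0$ be an independent copy of $G$. Condition on $G_0$ and add it to every input. This changes only the constants $a_0$ in the accumulators. Replace each accumulator using Lemma 1. Then take the gates in order. A gate applied to two functions of width $k$ gives a function of width $2k$, which is replaced using Lemma 2.

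If none of the events in (6) occurs and $\Omega$ holds, then, by monotonicity, each replacement is at least the true value of its gate on $H$ and at most the true value on $G$. The last assertion of Lemma 2, applied at the final gate, now gives

$$\mathrm{Prob}(\Omega,\ \text{detection on }G_0\cup H,\ \text{none on }G_0\cup G)\le2Q\delta+\Gamma^C(Q\eta+\eta_0).$$

The process $G_0\cup G$ is clutter with intensity $2N\mu$. Proposition 1 follows for networks. ∎

### 4.3 Proof for Parallel Machines

Place all the reads and writes in an order compatible with their execution. An *observable* is any of the following functions of the input: the history of a processor at a given stage, the content of a cell at a given stage, or the first measurement, if any, in the region of a probe.

Given $G$, a finite set $S$ is *essential* for an observable $g$ if the function $Y\mapsto g(G\cup Y)$, $Y\subseteq S$, depends on every point of $S$. The empty set is essential. The strategy is to show that essential sets are rare, and that an observable can depend on many inliers only if $H$ contains a union of a few essential sets.

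**Step 1: decision trees.** Let $U$ be a Poisson process with intensity $2N\mu$. Toss a fair coin for each point, and let $G$ be the set of heads. Given $U$, an input $X\subseteq U$ is a string of $|U|$ bits. The binary digits of all the observables are computed by a single unbounded fan-in Boolean circuit with depth $O(\tau)$ and at most $(|U|+1)2^{C\tau b^2}$ gates. Indeed:

- A point is first in a region if it is present and the earlier points of $U$ in the region are absent. Its index in $U$, and the answer of the probe, are obtained by disjunctions.
- A history equals a specified list if each read determined by that list returns the specified word. This is a conjunction of statements about probes and about the memory at the start of a round.
- The statement that a write stores a specified word at a specified address is a disjunction over histories.
- A cell holds a specified word if some write stored it and no later write used the cell, or if the word is zero and the cell is unused.

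Håstad's switching lemma [16], [24, Section 4.5] has the following consequence. Take a DNF or CNF of width $s$. Leave each variable free with probability $1/(20s)$, and fix the others by fair coins. Then the restricted function has a decision tree of depth at most $s$, except with probability at most $2^{-s}$.

Set $s=\lceil C_1\tau b^2\rceil$, with $C_1$ large, and apply this once for each layer of the circuit. Each point of $U$ finally remains free with a probability $q=(20s)^{-O(\tau)}\ge\Gamma^{-C}$, independently of its coin. The other points are fixed by their coins. Call the restriction *successful* if $|U|<2^s$ and every gate has a decision tree of depth at most $s$. Given $U$, failure has probability at most $(|U|+1)2^{C\tau b^2-s}$. Since $N\le2^{O(b)}$, the constant $C_1$ can be chosen such that

$$E\big[(|U|+1)^{2k}\,1_{\rm failure}\big]\le1. \tag{8}$$

Let $Z$ be the set of free tails. It is a Poisson process with intensity $qN\mu$, independent of $G$. On success, every observable $g$ has at most $s$ digits, so the function $Y\mapsto g(G\cup Y)$, $Y\subseteq Z$, has a decision tree of depth at most $s^2$.

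**Step 2: counting.** Assume success. Let $S\subseteq Z$ be essential for $g$, and let $S'$ be a proper subset of $S$. On some input $Y\subseteq S'$ the tree must query a point of $S\setminus S'$, because otherwise $g(G\cup Y)=g(G\cup(Y\cap S'))$ for all $Y\subseteq S$. If $|S|\le k$, then $S$ can therefore be built one point at a time, with at most $2^ks^2$ choices at each step. So $Z$ contains at most $\omega=(k+1)(2^ks^2)^k$ essential sets for $g$ with at most $k$ points.

For a read or write $o$, let $g_o$ be the history of its processor just before $o$. For an address $a$, let $g_{o,a}$ be the content of cell $a$ just before $o$ or, if $a$ names a probe, the first measurement in its region. A *witness* for $o$ is a set

$$S=S_0\cup S_1\cup\dots\cup S_{k+1},\qquad k<|S|\le2k,\quad |S_i|\le k,$$

such that $S_0$ is essential for $g_o$, and each other $S_i$ is essential for some $g_{o,a}$, where $a$ is the address used by $o$ on an input $G\cup Y$ with $Y\subseteq S_0$.

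The family $\mathcal W_o$ of witnesses depends only on $G$. On success, at most $\omega(2^k\omega)^{k+1}$ of its members lie in $Z$. By (8) and the independence of $Z$ and $G$,

$$q^{2k}E\,w(\mathcal W_o)\le\omega(2^k\omega)^{k+1}+1 .$$

Hence $E\,w(\mathcal W_o)\le\Gamma^C$. In the same way, $E\,w(\mathcal E)\le\Gamma^C$, where $\mathcal E$ is the family of nonempty sets with at most $k$ points which are essential for the final content of cell $0$.

There are $2Q\tau b$ reads and writes, and $G$ is independent of $(\theta,H)$. By (5), the probability that $\Omega$ holds and $H$ contains a witness or a member of $\mathcal E$ is at most $\Gamma^C(Q\eta+\eta_0)$.

**Step 3: induction.** Suppose that $H$ contains no such set. Let $R(g)$ be the set of points on which the function $Y\mapsto g(G\cup Y)$, $Y\subseteq H$, depends. This set is essential for $g$. It is claimed that $|R(g)|\le k$ for all histories and cell contents. Initially these observables are constant.

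Assume the claim up to $o$. Put $S_0=R(g_o)$, and let $S^*$ be the union of $S_0$ and the sets $R(g_{o,a})$, over the addresses $a$ used by $o$ on inputs $G\cup Y$, $Y\subseteq S_0$. No other address is used on any input $G\cup Y$, $Y\subseteq H$. Thus every observable which $o$ can alter on these inputs depends only on $S^*$.

Each $R(g_{o,a})$ is a union of essential sets with at most $k$ points. For a cell, this is the induction hypothesis. For a probe, each point of $R(g_{o,a})$ lies in the region and precedes all the points of $G$ there, so it is essential by itself. If $|S^*|>k$, add these sets to $S_0$ one at a time, omitting those which contribute nothing new, until the size first exceeds $k$. The result is a witness in $H$, which is impossible. The claim follows.

For the final content $g$ of cell $0$, the set $R(g)$ has at most $k$ points and is not in $\mathcal E$. It is therefore empty, and the machine gives the same answer on $G\cup H$ as on $G$. Proposition 1 follows for machines. ∎

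## 5 The Rao Volume as the Cost of Detection

### 5.1 Lower Bound

Let $\Omega_0$ be the event that $|f(x,\theta)|\le\sigma\ln n$ for all $x\in H$. By (2), $\mathrm{Prob}(\Omega_0)\to1$. Put $\gamma=1+r/\lambda$.

Suppose that $\Omega$ and $S\subseteq H$ together imply that $\theta$ lies in a set $T(S)$. By (2) and the inequality $\binom rj\le r^j/j!$, the left side of (5) is at most $\int\Psi\Lambda\,dw$, where

$$\Lambda(S)=(C\gamma)^{|S|}\int_{T(S)}\exp\Big(-cn^2\sum_{x\in S}|f(x,\theta)|^2\Big)\,d\pi(\theta). \tag{9}$$

By (A2) and compactness, $\pi\{\theta:|f(x,\theta)|\le t\}\le Ct$ uniformly in $x$. The integral in (9) is therefore $O(\sigma)$ for nonempty $S$, and for every $\Omega$ it is permissible to take

$$\eta_0=(C\gamma)^{2k}\sigma. \tag{10}$$

*Proof of Theorem 1(a).* Take $k=m$. For a list $S$ of $m$ points, put

$$\Delta(S,\theta)=\det\Big(\sigma^2\sum_{x\in S}J(x,\theta)\Big).$$

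This function is analytic and independent of $n$. Its zeros are nowhere dense in the compact set $\{(S,\theta):S\in M(\theta)^m\}$. To see this, choose the points successively from any prescribed open subsets of $M(\theta)$. By (A3), each point can be chosen to reduce the common kernel of the matrices $J(x,\theta)$, until the kernel is zero.

By the Łojasiewicz inequality [7], the part of this compact set on which $\Delta\le t$ lies within a distance $Ct^\kappa$ of the zeros, for some $\kappa>0$. The zeros form a subanalytic set of lower dimension, so this part has measure $O(t^\kappa)$. It follows from (1) and (2) that, for any $m$ specified inliers,

$$\mathrm{Prob}(\Omega_0,\ \Delta(S,\theta)<\zeta)\le C(\zeta+\sigma\ln n)^\kappa. \tag{11}$$

Set $\zeta=(r\ln n)^{-m/\kappa}$. There is nothing to prove unless $(r\Gamma)^{C_0}\le V$. If $C_0$ is large, this inequality implies $\sigma\ln n\le\zeta$. Let $\Omega$ be the event that $\Omega_0$ holds and $\Delta(S,\theta)\ge\zeta$ for all $S\subseteq H$ with $m$ points. By (11) and the union bound, $\mathrm{Prob}(\Omega)\to1$.

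For $|S|=m$ define, with slightly relaxed constants,

$$T(S)=\{\theta\in T:\Delta(S,\theta)\ge\zeta/2,\ \ |f(x,\theta)|\le2\sigma\ln n\text{ for all }x\in S\}. \tag{12}$$

On $T(S)$, the derivative of $\theta\mapsto(f(x,\theta))_{x\in S}$ has least singular value at least $c\zeta^{1/2}$. Divide $T$ into cubes whose side is a small multiple of $\zeta^{1/2}$. By Taylor's theorem, the part of $T(S)$ in each cube has diameter $O(\zeta^{-1/2}\sigma\ln n)$. There are $O(\zeta^{-m/2})$ cubes, so

$$\pi(T(S))\le C(\sigma\ln n/\zeta)^m. \tag{13}$$

For $|S|>m$, use (12) for any $m$ points of $S$. By (9), (10), and (13), $\Omega$ is concealed with $\eta\le(r\Gamma)^C/V$ and $\eta_0\le(r\Gamma)^C\sigma$, where $C$ is independent of $C_0$. Also $\sigma\asymp V^{-1/m}\le(r\Gamma)^{-C_0/m}$. Thus $\Gamma^C(\eta_0+Q\eta)\to0$ when $C_0$ is large, and Proposition 1 completes the proof. ∎

### 5.2 Upper Bound

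**Lemma 3.** *Let $R_1,\dots,R_P$ be subsets of $D$ with $P\le n^{O(1)}$ and $\mu(R_i)\ge c/N$. Suppose that, for each $\theta$ in a set $T_1$, there is an $i$ such that $|f(\cdot,\theta)|\le C\sigma$ on $R_i$. If $r\ge\lambda\ln^2n$, then there is a bucket detector of size $O(P\ln n)$ with $\mathrm{err}\le1-\pi(T_1)+o(1)$.*

*Proof.* Shrink the regions to measure $c/N$, with $c\le1/4$, and divide each into $\ell=\lceil\log_2(Pn)\rceil$ parts of equal measure. At either clutter intensity, the parts of a region are occupied independently, each with probability at most $1/2$. Hence $e_f\le P2^{-\ell}\le1/n$.

For $\theta\in T_1$, (2) shows that an inlier falls in a given part of the appropriate region with probability at least $c/(\lambda\ell)$. Some part is missed with probability at most $\ell\exp(-cr/(\lambda\ell))=o(1)$. ∎

To prove Theorem 1(b), take a grid of points $\theta_i$ with spacing $\sigma$ in $T$, and put $R_i=\{x:|f(x,\theta_i)|\le\sigma\}$. There are $O(V)$ regions, and (1) gives $\mu(R_i)\ge c\sigma^\nu\ge c/N$. Lemma 3 applies with $T_1=T$. ∎

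### 5.3 Binary Images

The next result shows that large probes are not needed for structures such as circles and ellipses. The algorithm is a version of the randomized Hough transform [31]. A *pixel* is the intersection of $D$ with a grid cube of side $\sigma$, and it is represented by one of its points.

**Proposition 2.** *Let $\nu=1$, $m\ge d$, and $\lambda\ln^2n\le r\le(\ln n)^{O(1)}$. There is a randomized three-round machine with polylogarithmic $b$, size $V(\ln n)^{O(1)}$, and $\mathrm{err}=o(1)$, whose probes only test whether a pixel is occupied.*

*Proof.* Put $\ell=\lceil C_1\lambda\ln n\rceil$, with $C_1$ large. Assign each pixel independently and uniformly to one of $\ell\lceil Nr\rceil$ slots. The *color* of a pixel is its slot number modulo $\ell$. The rounds are as follows.

1. Each occupied pixel writes its name into its slot.
2. One processor reads each $m$-tuple of slots. If it finds $m$ pixels $S$, then it marks their colors at every grid point $\theta_i$ in the set $T(S)$ of (12).
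3. A detection is reported if some grid point has all $\ell$ colors.

The argument for (13) shows that $T(S)$ contains polylogarithmically many grid points. The size and $b$ are therefore as stated.

A false detection at $\theta_i$ requires $\ell$ outliers in $\{|f(\cdot,\theta_i)|\le3\sigma\ln n\}$. The number of outliers there is Poisson with mean $O(\lambda\ln n)$. For large $C_1$, the probability is at most $2^{-\ell}\le n^{-m-1}$, so $e_f=o(1)$.

The probability that some inlier shares a pixel or a slot with another measurement is $O(r(N+rn)n^{-d}+1/\ell)=o(1)$. If the inliers are in distinct pixels, then they omit a color with probability at most $\ell e^{-r/\ell}=o(1)$. On the event $\Omega$ of Section 5.1, the grid point nearest to $\theta$ lies in $T(S)$ for every set $S$ of $m$ inlier pixels. It therefore receives all the colors with probability $1-o(1)$. ∎

## 6 Windows in Dense Clutter

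Theorem 2 is proved in this section. Write $f(x,\theta)=f_0(x)+F(x)\theta$, so that $J(x)=n^2F(x)^\top F(x)$ is independent of $\theta$. For a finite set $S$ put

$$\mathcal J_S=I+\sum_{x\in S}J(x).$$

### 6.1 Lower Bound

The function $|\theta|^2+n^2\sum_S|f(x,\theta)|^2$ is a nonnegative quadratic polynomial with quadratic part $\theta^\top\mathcal J_S\theta$. Since $T$ is bounded, comparison of (9) with a Gaussian integral gives

$$\Lambda(S)\le(C\gamma)^{|S|}(\det\mathcal J_S)^{-1/2}. \tag{14}$$

It remains to show that every set of more than $k$ inliers carries nearly as much information as some window. The difficulty is that the number of such sets is a power of $n$.

Put $\alpha=n^{-\varepsilon}/\lambda$, and let $k\ge m$. Given $S\subseteq H$ with $|S|=k+1$, choose $S'\subset S$ with $m$ points so as to maximize $\det\mathcal J_{S'}$. Let $x\in S\setminus S'$. By the Cauchy–Binet formula, $\det\mathcal J_{S'\cup\{x\}}$ is the sum of the squared $m\times m$ minors of the matrix formed by stacking $I$ and the matrices $nF(y)$, $y\in S'\cup\{x\}$. Each minor involves at most $m$ points. Hence

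$$\det(\mathcal J_{S'}+J(x))\le(m+1)\det\mathcal J_{S'},$$

which implies $J(x)\preceq m\mathcal J_{S'}$. On $\Omega_0$, (1) gives $n\|F(x)-F(\tilde x)\|\le C\ln n$. For a suitable constant $C_2$, every point $\tilde x$ with $x\in S\setminus S'$ therefore lies in the window

$$W(S')=\{y\in M(\theta):J(y)\preceq C_2(\ln n)^2\mathcal J_{S'}\}.$$

This window is determined by $\theta$ and only $m$ inliers. If its measure is less than $\alpha$, then by (1) and (2) each further inlier satisfies $|f|\le\sigma\ln n$ and $\tilde x\in W(S')$ with conditional probability at most $C\alpha$. The probability that $\Omega_0$ holds and some $S$ gives a window of measure less than $\alpha$ is thus at most

$$r^m(Cr\alpha)^{k+1-m}.$$

Since $r\alpha\le n^{-\varepsilon+o(1)}$ and $r\le n^{O(1)}$, this tends to zero for a sufficiently large constant $k$.

Let $\Omega$ be the event that $\Omega_0$ holds, that all these windows have measure at least $\alpha$, and that $v(\theta,\alpha)\ge n^\varepsilon Q$. Then

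$$\mathrm{Prob}(\Omega)\ge\pi\{v(\theta,\alpha)\ge n^\varepsilon Q\}-o(1).$$

On $\Omega$, every $S\subseteq H$ with $k+1$ points satisfies

$$(n^\varepsilon Q)^2\le\det(I+K_{W(S')})\le(C\ln n)^{2m}\det\mathcal J_{S}.$$

The same lower bound for $\det\mathcal J_S$ holds for larger subsets of $H$. If a set $S$ with more than $k$ points violates this bound, take $T(S)=\emptyset$. By (10) and (14), $\Omega$ is concealed with $\eta_0=n^{-1+o(1)}$ and $\eta=n^{-\varepsilon+o(1)}/Q$. Proposition 1 proves Theorem 2(a). ∎

### 6.2 Upper Bound

For any window $W$, the mean of $\mathrm{tr}((I+K_W)^{-1}J(y))$ over $W$ is at most $m$. By Markov's inequality,

$$J(y)\preceq2m(I+K_W)\quad\text{on a subset of }W\text{ with measure at least }h_\theta(W)/2. \tag{15}$$

Suppose that $v(\theta,1/\lambda)\le Q$. Choose a window with $h_\theta(W)\ge1/\lambda$ and $\det(I+K_W)^{1/2}\le2Q$. Then $L=(2m(I+K_W))^{-1/2}$ satisfies

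$$\|L\|\le1,\qquad\det L\ge c/Q,\qquad h_\theta\{y:\|F(y)L\|\le\sigma\}\ge1/(2\lambda). \tag{16}$$

Let $T'$ be the set of $\theta$ for which some matrix $L$ satisfies (16). Each such pair $(\theta,L)$ defines an ellipsoid and a region,

$$\{\theta+Lu:|u|\le1\},\qquad R=\{x\in D:|f(x,\theta)|\le\sigma,\ \|F(\tilde x)L\|\le\sigma\}.$$

By (1), $\mu(R)\ge c\sigma^\nu/\lambda=c/N$. For $x\in R$ and $|u|\le1$,

$$|f(x,\theta+Lu)|\le\sigma+\|F(\tilde x)L\|+C|x-\tilde x|\le C\sigma.$$

One region therefore serves all the parameters in the ellipsoid.

The ellipsoids have volume at least $c/Q$, but they may be very eccentric, with directions which vary with $\theta$. An efficient covering does not follow from their volumes alone. Lemma B in Appendix B shows that $O_\varepsilon(Q)$ of them cover $T'$, apart from a set of measure at most $\varepsilon$. Lemma 3 then proves Theorem 2(b). ∎

## 7 Application to Curves and Collineations

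In this section constants may depend on $\theta$. A fixed change of basis in parameter space changes $\det(I+K_W)$ by a bounded factor.

### 7.1 Lines, Circles, Ellipses, and Polynomial Curves

For polynomial graphs, including lines, take $f=x_2-\sum_{j<m}\theta_jx_1^j$, with $T$ a small cube about $0$. For ellipses take

$$f=|x|^2+\theta_0+\theta_1x_1+\theta_2x_2+\theta_3(x_1^2-x_2^2)+\theta_4x_1x_2,$$

with $T$ a cube of parameters of nondegenerate ellipses in the interior of $D$. For circles omit the last two terms.

On a circle or an ellipse, the functions $F(x)u$ are exactly the trigonometric polynomials of degree at most $(m-1)/2$ in the eccentric angle. Let $s$ be the tangent of half this angle, measured from the middle of an arc. For graphs let $s=x_1$. In every case, $M(\theta)$ is a finite union of arcs on each of which the functions $F(x)u$ have a basis $g(s)s^j$, $0\le j<m$, with $g\asymp1$. It is claimed that

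$$v(\theta,\alpha)\asymp\prod_{j=0}^{m-1}\max\{1,n\alpha^j\},\qquad0<\alpha\le1. \tag{17}$$

For the upper bound it is enough to consider small $\alpha$. Take an arc of measure $\alpha$ about $s=0$. The diagonal entries of $K_W$ are $O(n^2\alpha^{2j})$, and Hadamard's inequality applies.

For the lower bound, any window $W$ has a fixed proportion $W'$ in one of the arcs, and $K_W\succeq cK_{W'}$. By the integral form of the Cauchy–Binet formula, the leading $j\times j$ minor of $K_{W'}$ is

$$\frac{n^{2j}}{j!}\,E\Big[\prod_{i}g(s_i)^2\prod_{i<i'}(s_i-s_{i'})^2\Big],$$

where $s_1,\dots,s_j$ are independent samples from $W'$. Their density is $O(1/\alpha)$, so they are pairwise $c\alpha$-separated with probability at least $1/2$. The minor is thus at least $cn^{2j}\alpha^{j(j-1)}$. The determinant of $I+K_{W'}$ exceeds every principal minor of $K_{W'}$. Maximizing over $j$ gives (17).

### 7.2 Collineations

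A measurement is a correspondence $x=(y,z)\in\mathbb R^2\times\mathbb R^2$. Take $f=(1+e\cdot y)z-Ay-t$, with $\theta=(A,t,e)$ in a small cube about $(I,0,0)$. Use $z$ as the coordinate on $M(\theta)$. Up to a scalar factor of order one, the functions $F(x)u$ are the infinitesimal collineations

$$z\mapsto t'+A'z+(e'\cdot z)z .$$

There are two constant fields, four linear fields, and two quadratic fields. It is claimed that

$$v(\theta,\alpha)\asymp\max\{n^8\alpha^4,\ n^6\alpha^2\},\qquad n^{-2}\le\alpha\le1, \tag{18}$$

and that the lower bound holds for all $\alpha>0$ up to $1$. A disc with radius of order $\alpha^{1/2}$ gives the upper bound $Cn^2(n\alpha^{1/2})^4\max\{1,n\alpha\}^2$, by Hadamard's inequality.

For the lower bound, let $\Delta_{ijl}$ be twice the area of the triangle $z_iz_jz_l$. Evaluation of the six affine fields at $z_1,z_2,z_3$ has determinant $\pm\Delta_{123}^2$. Evaluation of all eight fields at four points has determinant

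$$\pm\Delta_{123}\Delta_{124}\Delta_{134}\Delta_{234}. \tag{19}$$

To verify (19), move the points by an affine map to $(0,0),(1,0),(0,1),(s_1,s_2)$. A basis for the fields vanishing at the first three points takes the values $(s_1^2-s_1,\ s_1s_2)$ and $(s_1s_2,\ s_2^2-s_2)$ at the fourth. The determinant of these values is $s_1s_2(1-s_1-s_2)$. The affine map acts with unit determinant on the space of fields, and it contributes a factor $\Delta_{123}^4$ through the four values. This gives (19).

Given a window $W$ with measure at least $\alpha$, choose a compact subset of area at least $c\alpha$ on which (15) holds. Let $z_1z_2z_3$ be a triangle of largest area with vertices in this subset. In the above coordinates the subset lies in $[-1,1]^2$, so $\Delta_{123}\ge c\alpha$. The points $z_4$ for which another factor in (19) is less than $c'\alpha$ lie in three strips with total area $O(c'\alpha)$ in the original coordinates. For small $c'$, there is therefore a $z_4$ in the subset for which all four factors are at least $c'\alpha$. By (15),

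$$\det(I+K_W)\ge c\det\Big(I+\sum_{i=1}^4J(z_i)\Big)\ge c\max\{n^{16}\alpha^8,\ n^{12}\alpha^4\}.$$

This proves (18).

### 7.3 Size of an Optimal Detector

The exponents in (17) and (18) are continuous in $\log_n\alpha$. Theorem 2, with $\varepsilon$ arbitrarily small, gives the following.

**Corollary.** *Consider any of the above families, with $\lambda=n^\beta$, $\lambda\ln^2n\le r\le\lambda n^{o(1)}$, and $\beta,\chi$ as in Table 1. Fix $\delta>0$. Every network or machine with size at most $n^{\chi-\delta}$ and $\Gamma=n^{o(1)}$ has $\mathrm{err}\ge1-o(1)$. There is a bucket detector with size at most $n^{\chi+\delta}$ and $\mathrm{err}=o(1)$.*

For example, take ellipses with $\beta=1/4$. The proportion of inliers is $n^{-1+o(1)}$. RANSAC with uniform sampling needs $n^{5-o(1)}$ trials to draw five inliers, and the full Hough transform has of order $n^5$ buckets. The optimal size is $n^{5/2+o(1)}$. The whole of the gain is obtained by choosing a window. Neither depth in a monotone network nor a few rounds of adaptive computation can reduce the exponent further.

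## 8 Conclusion

For monotone networks and fast parallel machines, and in the ranges of $\lambda$ and $r$ considered here, the Fisher information determines the exponent of the cost of detection. When the inliers are few, the cost is the Rao volume. In denser clutter, for constraints affine in the parameters, it is the volume associated with the least informative window. A window which is poor for estimation is good for detection, because it leaves fewer structures to be distinguished.

The following problems remain open:

1. Find the cost when $\lambda$ is polynomially small or $r/\lambda$ is polynomially large.
2. Extend Theorem 2 to constraints which are not affine in the parameters.
3. Treat networks with weights of both signs, and structures with $r\ll\lambda$.
4. Allow $O(\ln n/\ln\ln n)$ rounds. This would imply a superlinear size bound for Boolean circuits of logarithmic depth.

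## Appendix A: Families Which the Clutter Can Avoid

The following is a Poisson version of Rossman's quasi-sunflower lemma [30]. The proof uses the argument for Janson's inequality [17]. For a family $\mathcal F$ and a set $Z$, let $\mathcal F_Z=\{P:P\cap Z=\emptyset,\ Z\cup P\in\mathcal F\}$.

**Lemma A.** *Let $\mathcal F$ be a family of sets of $j$ points, $1\le j\le2k$, and let $\ell\ge1$. Suppose that, for every $Z$ with $|Z|<j$, the probability that $G$ contains no member of $\mathcal F_Z$ is at least $e^{-\ell}$. Then $w(\mathcal F)\le(4^k\ell)^j$.*

*Proof.* Use induction on $j$. Let $\xi$ count the members of $\mathcal F$ in $G$. For $S\in\mathcal F$, let $\xi_S$ count the members which lie in $G\cup S$ and meet $S$. The families $\mathcal F_Z$ with $0<|Z|<j$ inherit the hypothesis, so

$$E\xi_S=1+\sum_{\emptyset\ne Z\subsetneq S}w(\mathcal F_Z)\le B,\qquad B=4^k(4^k\ell)^{j-1}.$$

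The sum is empty when $j=1$.

Put $\Phi(t)=Ee^{-t\xi}$. Two bounded decreasing functions of a Poisson process are nonnegatively correlated [20, Theorem 20.4]. Together with (4) and Jensen's inequality, this yields

$$-\Phi'(t)=\int_{\mathcal F}E\,e^{-t\xi-t\xi_S}\,dw(S)\ge\Phi(t)\,w(\mathcal F)\,e^{-tB}.$$

Divide by $\Phi$ and integrate over $t>0$ to obtain $\ell\ge-\ln\mathrm{Prob}(\xi=0)\ge w(\mathcal F)/B$. ∎

## Appendix B: Covering by Ellipsoids

The proof uses the bounded complexity of the family (16). Katz and Rogers [18] use bounded complexity in a related way to control the overlap of tubes.

Here *definable* refers to the o-minimal structure $\mathbb R_{\rm an,exp}$. Comte, Lion, and Rolin [11] show that the $j$-dimensional volume of a member of a bounded, globally subanalytic family of sets of dimension at most $j$ is a definable function of the parameters. The following facts are also used [12]:

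- A definable family of nonempty sets has a definable choice function.
- A definable set has a null boundary, and a definable function is $C^1$ outside a closed null set.
- In a definable family, the number of components of a set, and the number of intervals of continuity and monotonicity of a function of one variable, are bounded uniformly in the parameters.

**Lemma B.** *For each $\varepsilon>0$, the set $T'$ of Section 6.2 is covered, apart from a set of measure at most $\varepsilon$, by $O_\varepsilon(Q)$ ellipsoids whose pairs $(\theta,L)$ satisfy (16). The constant is independent of $\sigma,\lambda,Q$.*

*Proof.* Condition (16) is definable in $(\theta,L,\sigma,\lambda,Q)$. Choose $L(\theta)$ definably in all the variables, and extend it by zero outside $T'$. Along a line parallel to an axis, each entry of $L$ is bounded by $1$ and has a bounded number of monotone pieces. Hence $\int_T\|\partial_\theta L\|\,d\pi\le C$.

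Let $O$ be the open set of interior points of $T'$ near which $L$ is $C^1$ and at which $\|\partial_\theta L\|<A$. Then $\pi(T'\setminus O)\le C/A$.

Let $O'$ be the set of points for which the surrounding closed cube of half-side $\rho$ lies in $O$. It is obtained from $O$ by $m$ successive erosions by segments parallel to the axes. Each intermediate set belongs to a fixed definable family, and so meets every line in a bounded number of intervals. Each erosion therefore removes measure $O(\rho)$. Choose $A$ and then $\rho\le\min\{1,1/(2A)\}$, independently of $\sigma,\lambda,Q$, such that $\pi(T'\setminus O')\le\varepsilon/2$.

Fix $u$ with $|u|\le\rho$. For $\theta'\in O'$, the map $\theta\mapsto\theta'-L(\theta)u$ is a contraction of the cube about $\theta'$ into itself, so it has a fixed point. Thus the image of $O$ under $\theta\mapsto\theta+L(\theta)u$ contains $O'$. The Jacobian of this map is at most $(3/2)^m$. For every $U\subseteq O'$ it follows that

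$$\pi\{\theta\in O:\theta+L(\theta)u\in U\}\ge(2/3)^m\pi(U).$$

Suppose that $\pi(U)\ge\varepsilon/2$, and average over $u$. There is a $\theta\in O$ for which the set of $u$ with $|u|\le\rho$ and $\theta+L(\theta)u\in U$ has volume at least $c_\varepsilon$. Since $\det L(\theta)\ge c/Q$, the ellipsoid at $\theta$ covers a part of $U$ with measure at least $c'_\varepsilon/Q$.

Apply this repeatedly to the uncovered part of $O'$. After $O_\varepsilon(Q)$ steps, its measure is less than $\varepsilon/2$. ∎
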